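\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ALG}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}

\begin{document}
\title{\textbf{Blind Covers and the Cost of\\ Online Crash-Resilient Computation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of rounds needed to simulate a congested-clique algorithm when up to $\alpha n$ of the $n$ nodes may crash. Fischer and Gelles (2026) simulate $T$ rounds in $O(T^2\log n+T\log^2 n)$ rounds. Their simulation also works \emph{online}, where each simulated node gets a fresh erasure-coded input of $O(n\log n)$ bits in every round, and the outputs must be stored before the next inputs arrive.

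Our main result is that online simulation cannot have constant overhead. For every $T\le n$ there is a (non-explicit) $T$-round algorithm whose online simulation under adaptive crashes requires $\Omega(T\log T/\log\log T)$ rounds in expectation. The bound is unconditional. The simulation may be randomized, may be tailored to the algorithm, and may compute on arbitrarily coded data. The proof rests on a structure that we call a \emph{blind cover}.

For online simulations whose schedule is fixed in advance we obtain sharper bounds. The optimal worst-case cost of tolerating $f=O(\log T/\log\log T)$ adaptive crashes is $\Theta(fT)$ rounds, so coding cannot beat replication in this range. If the nodes also keep only an append-only log of $O(n\log n)$ bits per simulated round, as they do in the Fischer--Gelles simulation, then a constant number of crashes forces $\Omega(T^2)$ rounds.
\end{abstract}

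\section{Introduction}
\label{sec:intro}

A network that has to survive crashes can protect the state of a node in two classical ways. It can run several copies of the node, which costs bandwidth in every round but makes recovery immediate. It can also keep the state under an erasure code, which is cheap until the node crashes and a replacement has to download everything.

A third option is to continue the computation directly on the coded state, without ever reassembling it. This works for linear maps and for low-degree polynomials~\cite{YLR19}. If it worked in general, crashes might cost only a constant factor. In this work we rule out a constant factor in the \emph{congested clique}~\cite{LPPP05}, for computations whose inputs arrive over time.

\paragraph{Crash-Resilient Simulation and Prior Work.}
In the congested clique, every pair among $n$ nodes exchanges $O(\log n)$ bits per round. Censor-Hillel and Soto~\cite{CS25} showed how to compute in this model without losing information when $\alpha n$ nodes crash, for any constant $\alpha<1$. Censor-Hillel, Fischer, Gelles, and Soto~\cite{CFGS25} store inputs and outputs in the network under a code, and simulate any $T$-round algorithm in $T^2n^{o(1)}$ rounds. Fischer and Gelles~\cite{FG26} improved this to $O(T^2\log n+T\log^2n)$. Their logarithmic factors come from a task-completion procedure that reassigns the work of crashed nodes. Their second factor of $T$ is the time it takes to download the history of a simulated node.

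Neither cost is evidently necessary. Task completion does require $\Omega(\log n/\log\log n)$ rounds~\cite{GRS04,FG26}, by an adversary that crashes the few nodes working on a given task. This does not bound simulation, because in a coded computation every node may work a little on every task. Likewise, it is not clear that anyone has to download a history in order to evaluate a function of it. We know of no earlier superconstant lower bound on the overhead of such simulations that allows arbitrary coding and arbitrary use of the simulated algorithm.

We prove such a bound for \emph{online} simulation. Call a round of the simulated algorithm a \emph{step}. At the start of each step, a new input of $O(n\log n)$ bits for every node appears in the network in coded form. The next step starts once the outputs have been stored. Without crashes, a step costs $O(1)$ rounds. The simulation of~\cite{FG26} proceeds one step at a time, and it handles this setting within its original bound (Observation~\ref{obs:FG}). In the statements below, $n$ is large, $16\le T\le n^{n/4}$, and the number of crashes satisfies $1\le f\le\alpha n$.

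\begin{theorem}
\label{thm:intro-main}
There is a deterministic $T$-step online algorithm $\ALG^*$ with the following property. If $h=\min\{f,T\}\ge16$, then every online simulation of $\ALG^*$ with error probability at most $1/10$ against $f$ adaptive crashes takes $\Omega(T\log h/\log\log h)$ rounds in expectation.
\end{theorem}

For $\alpha n$ crashes and $T=n^{\Omega(1)}$, the overhead is therefore $\Omega(\log n/\log\log n)$. The theorem allows the simulation to run fast while nothing fails, and to pause for recovery when something does. The simulation of~\cite{FG26} is instead \emph{scheduled}: the length of each step is fixed in advance. For scheduled simulations we determine the optimal overhead in two ranges.

\begin{theorem}
\label{thm:intro-scheduled}
A scheduled online simulation of $\ALG^*$ requires
\begin{enumerate}
\item $\Omega(T\cdot\min\{f,\ \log T/\log\log T\})$ rounds to achieve error $1/10$ against $f$ adaptive crashes;
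\item $\Omega(T\cdot\min\{\log n,\ \log T/\log\log T\})$ rounds to achieve error $1/n$ against $\lfloor\alpha n\rfloor$ oblivious crashes.
\end{enumerate}
Conversely, every online algorithm has scheduled simulations with these guarantees that take $O(fT)$ and $O(T\log n)$ rounds, respectively.
\end{theorem}

The first bound is tight for $f=O(\log T/\log\log T)$. The second is tight for $T\ge n^{\log\log n}$, and tight up to a factor $O(\log\log n)$ for $T=n^{\Omega(1)}$.

Finally, the simulation of~\cite{FG26} is \emph{append-only}. Between steps, a node keeps one log entry for each past step, and this entry depends only on what the simulated algorithm did in that step. For such simulations the quadratic term is inherent.

\begin{theorem}
\label{thm:intro-append}
Consider a scheduled, append-only online simulation of $\ALG^*$ with error at most $1/10$ against $f$ adaptive crashes. If its log entries have $O(n\log n)$ bits and $f$ is at least a sufficiently large constant, it takes $\Omega(T^2)$ rounds. With entries of any length, it takes $\Omega(T\cdot\min\{f,\sqrt T\})$ rounds.
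\end{theorem}

Thus, for $\log n\le T\le n^{O(1)}$, the Fischer--Gelles simulation is within a factor $O(\log n)$ of optimal among scheduled append-only online simulations with entries of this size. A better code cannot remove the $T^2$ term, and neither can a better way of computing on the log.

These results have three limitations. First, they use fresh inputs in every step, so they give no lower bound for the one-shot problem in which each node has a single input of $O(n\log n)$ bits. Second, $\ALG^*$ comes from the probabilistic method, and its nodes use their entire histories. Third, for unrestricted online simulation against $\alpha n$ adaptive crashes, a polynomial gap remains between Theorem~\ref{thm:intro-main} and the upper bound of~\cite{FG26}.

\subsection{Our Techniques}

\paragraph{A counting principle.}
In $\ALG^*$, each node accumulates a history $x$ and answers a query $z$ with $F(x,z)$, where $F$ is a random function. Suppose that we find a set $W$ of histories over which every surviving node has at most $|W|2^{-\Delta}$ different states. If each node then receives far fewer than $\Delta$ bits, the protocol has a shorter description than the table of $F$ on $W$, so it cannot be correct. Counting protocols is a known tool in the congested clique~\cite{DKO14,KS18}. The difficulty here is that $W$ and the states depend on the simulation, and hence on $F$. However, they are determined before the query arrives, and describing them is cheap compared with the number of possible queries.

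\paragraph{Blind covers.}
Suppose that the overhead is $O(K)$, and consider an interval of steps, called an \emph{epoch}. A random group of $n/(200K)$ nodes receives only a small fraction of the data that arrives in the epoch. It is therefore \emph{blind} to the data of a typical simulated node $j$. This means that we can change the data of $j$ in many ways without changing the group's view, by compensating in the data of other nodes.

The counting principle needs every survivor to miss something. We therefore take $O(K)$ epochs and choose a blind group in each, so that the groups cover all but $O(K)$ nodes. Some nodes must be left out, since the simulation can afford to run $\Omega(K)$ copies of $j$. Talagrand's convex distance inequality~\cite{Tal95} shows that, whatever the coding, $O(K)$ exceptions suffice. The adversary crashes these nodes.

\paragraph{Keeping a group blind.}
Later messages may tell a group what it missed. Following the chronogram method of Fredman and Saks~\cite{FS89}, we let the epochs shrink geometrically, so that a single node receives too few bits afterwards to catch up. We then sample a tree of executions that branches once per epoch while holding the view of that epoch's group fixed. Its leaves provide the set $W$. As a result, $O(K)$ crashes stall the network for $T/K^{O(K)}$ rounds with constant probability. Repeating the attack $K^{O(K)}$ times, on overlapping windows, proves Theorem~\ref{thm:intro-main}.

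\subsection{Application: Simulations with a Fixed Schedule}

A scheduled simulation cannot pause, so a single attack on a short step already causes an error. This attack uses $O(K)$ crashes, which explains the linear dependence on $f$ in Theorem~\ref{thm:intro-scheduled}. A random set of $\alpha n$ nodes contains the attacked nodes with probability $2^{-O(K)}$, which explains the bound for oblivious crashes.

In an append-only simulation, later log entries say nothing about earlier data of $\ALG^*$. The epochs can then have equal lengths, and the stall grows to $\Omega(T/K)$ rounds. This gives Theorem~\ref{thm:intro-append}.

\subsection{Other Related Work}

Replication is the standard way to make a state machine fault tolerant~\cite{Sch90}. Coded alternatives are known for circuits~\cite{Spi96,CFGS25} and for state machines with low-degree transitions~\cite{LSY19}. The closest lower bound we know is due to Yu et al.~\cite{YLR19}, who show that replication is optimal for high-degree polynomials when workers evaluate the given function on fixed linear combinations of the inputs. Rudow, Rashmi, and Guruswami~\cite{RRG20} show that input-dependent schemes can beat that bound. Our bounds allow nonlinear, input-dependent, and interactive schemes.

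Chung, Ho, and Sun~\cite{CHS20} prove round lower bounds for massively parallel computation with limited access to a random oracle. Our nodes know the entire table of $F$. Ghinea et al.~\cite{GKLP26} separate fault-free from crash-tolerant complexity in the LOCAL model, by arguments based on agreement and distance. Our move to online inputs follows the example of oblivious RAM, where Boyle and Naor~\cite{BN16} found a barrier to unrestricted offline lower bounds and Larsen and Nielsen~\cite{LN18} proved an unrestricted online one.

\subsection{Paper Outline}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:cover} defines blind covers and proves that they exist. Section~\ref{sec:lower} constructs $\ALG^*$ and proves Theorem~\ref{thm:intro-main}. Section~\ref{sec:scheduled} proves the lower bounds of Theorems~\ref{thm:intro-scheduled} and~\ref{thm:intro-append}. Appendix~\ref{app:tal} states Talagrand's inequality, and Appendix~\ref{app:upper} gives the upper bounds.

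\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. Logarithms are binary, and $\Ent$ denotes Shannon entropy. Throughout, $\alpha\in(0,1)$ is a constant, $n$ is sufficiently large, $1\le f\le\alpha n$, and $16\le T\le n^{n/4}$. Hidden constants depend only on $\alpha$ and on the constant $c_0$ below.

\subsection{Network, Crashes, and Coded Storage}

The nodes are $[n]$, and communication is synchronous. In each round, every node sends every other node a message from an alphabet of size $2^b$, in which one letter stands for silence. Here $b=\Theta(\log n)$ is a multiple of $4$ and $2^b>n$. We put
\[
w=nb,
\]
so a node receives at most $w$ bits per round. Local computation and memory are unlimited. A crashing node delivers an arbitrary subset of its messages in its last round and is silent afterwards. A node that has not crashed is \emph{live}.

We fix an erasure code $\Enc$ that maps strings of at most $2w$ bits to $n$ symbols. Each symbol fits into $c_0=O(1)$ non-silent messages, and a decoder $\Dec$ recovers the string despite $\alpha n$ erasures. The Reed--Solomon storage of~\cite{FG26} is one such code.

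\subsection{Online Simulation}

An \emph{online algorithm} $\ALG$ is a deterministic fault-free algorithm with $T$ steps. In step $r$, node $j$ gets an input $I_j(r)\in\{0,1\}^{2w}$. From its inputs so far and the messages it received in earlier steps, it computes an output $O_j(r)$ of at most $w$ bits and sends a message $M_j(r)[i]$ to each node $i$.

In an \emph{online simulation} of $\ALG$, step $r$ begins when each live node $v$ is handed its \emph{share} $(\Enc(I_j(r))[v])_{j\in[n]}$. The nodes then communicate. At the end of some round, each node irrevocably \emph{announces} one code symbol for every $j$, and it may keep communicating afterwards. The step ends as soon as all live nodes have announced, so it takes at least one round. The step is \emph{correct} if, for every $j$, the symbols announced for $j$ decode to $O_j(r)$, where missing symbols are erasures.

The simulation may depend on $\ALG$, $T$, and $f$ in any way. It may use fresh private or shared coins in each step. An \emph{oblivious} adversary fixes the crashes in advance. An \emph{adaptive} adversary may choose the crashes of a step according to the inputs and coins of all earlier steps. (Our upper bound for adaptive crashes is deterministic, so it also holds against stronger adversaries.) The \emph{error} is the probability that some step is incorrect, and the \emph{cost} is the expected total number of rounds. Both are maximized over input sequences and adversaries.

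\subsection{Scheduled and Append-Only Simulations}

A simulation is \emph{scheduled} if step $r$ takes the same number $\tau_r$ of rounds in every execution. It is \emph{append-only} if the following holds in crash-free executions, for every fixing of the coins. The state of node $v$ at the end of step $r$ is a list $(\lambda_{v,1},\dots,\lambda_{v,r})$, where the entry $\lambda_{v,s}$ is a function of the inputs, messages, and outputs of all nodes of $\ALG$ in step $s$. The simulation has \emph{rate} $\kappa$, a positive integer, if each entry takes at most $2^{\kappa w}$ values. The computation within a step is unrestricted.

\begin{observation}
\label{obs:FG}
For $T\le n^{O(1)}$, the simulation of~\cite{FG26} yields a deterministic online simulation that tolerates $\alpha n$ crashes and costs $O(T^2\log n+T\log^2n)$. It is scheduled and append-only, with constant rate.
\end{observation}
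\begin{proof}
Let the task that computes the messages of node $j$ in step $r$ also retrieve $I_j(1),\dots,I_j(r)$ and store $O_j(r)$. It still takes $O(r)$ rounds. Every call to task completion has a fixed length. Between steps, a node needs only its symbols of the stored inputs, messages, and outputs, and each step contributes $O(w)$ such bits.
\end{proof}

\section{Blind Covers}
\label{sec:cover}

We first describe abstractly what the nodes remember from a sequence of epochs. Let $K\ge1$ be an integer, put $m=800K$, and let $\ell_1\ge\dots\ge\ell_m\ge48w$ be multiples of $w$. For $i\in[m]$ and $j\in[n]$, let $X_{i,j}\in\{0,1\}^{\ell_i}$ be independent and uniform. This string is the data of simulated node $j$ in epoch $i$. Write $X_i=(X_{i,j})_{j\in[n]}$ and $X=(X_1,\dots,X_m)$.

\begin{definition}
A \emph{$K$-recording} is a family $Y=(Y_{i,v})_{i\in[m],v\in[n]}$ in which $Y_{i,v}$ is a function of $X_{\le i}$ that takes at most $2^{K\ell_i}$ values. It is \emph{tapered} if $\ell_i\ge16K\ell_{i+1}$ for all $i<m$. It is \emph{separable} if each $Y_{i,v}$ is a function of $X_i$ alone.
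\end{definition}

Write $Y_{i,G}=(Y_{i,v})_{v\in G}$ and $Y_v=(Y_{i,v})_{i\in[m]}$. At an outcome with $X_{<i}=\xi$, $X_{i,j}=x$, and $Y_{i,G}=y$, we call the set $G\subseteq[n]$ \emph{$(i,j)$-blind} if
\begin{equation}
\label{eq:blind}
\Pr[X_{i,j}=x\mid X_{<i}=\xi,\ Y_{i,G}=y]\le2^{-\ell_i/2}.
\end{equation}
Let $\D_{i,j}$ be the family of $(i,j)$-blind sets. It always contains the empty set. It is a function of $X_{\le i}$, and of $X_i$ alone if the recording is separable.

\begin{definition}
\label{def:cover}
A \emph{blind cover} for $j$ is a sequence of random pairs $(e_i,G_i)_{i\in[m]}$, with $e_i\in\{0,1\}$ and $G_i\subseteq[n]$, such that:
\begin{enumerate}
\item $G_i\in\D_{i,j}$;
\item $(e_i,G_i)$ is drawn with fresh randomness from a distribution determined by $\D_{i,j}$ and $e_1,\dots,e_{i-1}$.
\end{enumerate}
Its \emph{remainder} is $B=[n]\setminus(G_1\cup\dots\cup G_m)$.
\end{definition}

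\begin{lemma}
\label{lem:cover}
For every $K$-recording there are an index $j$ and a blind cover for $j$ whose remainder satisfies $\Pr[\,|B|\le12000K\,]\ge9/10$.
\end{lemma}

The first ingredient is the usual direct-sum argument for information; see, e.g.,~\cite{BJKS04}.

\begin{claim}
\label{clm:entropy}
For every $i$ and every fixed $G\subseteq[n]$,
\[
\frac1n\sum_{j\in[n]}\Pr[G\notin\D_{i,j}]\le\frac{2K|G|}{n}+\frac2{\ell_i}.
\]
\end{claim}
\begin{proof}
Condition on $X_{<i}$, and let $\delta_j$ be the probability that $G\notin\D_{i,j}$. Given $Y_{i,G}$, fewer than $2^{\ell_i/2}$ strings violate~\eqref{eq:blind}. Revealing whether $X_{i,j}$ is one of them gives
\[
\Ent(X_{i,j}\mid Y_{i,G})\le1+\delta_j\ell_i/2+(1-\delta_j)\ell_i .
\]
On the other hand,
\[
\sum_j\Ent(X_{i,j}\mid Y_{i,G})\ge\Ent(X_i\mid Y_{i,G})\ge n\ell_i-|G|K\ell_i .
\]
Hence $\sum_j\delta_j\ell_i/2\le n+|G|K\ell_i$. Averaging over $X_{<i}$ proves the claim.
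\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Put $q=200K$, so that $m=4q$. Let $\mu$ be the distribution on subsets of $[n]$ that includes each node independently with probability $1/q$. Call epoch $i$ \emph{good} for $j$ if $\mu(\D_{i,j})\ge1/2$. Averaging Claim~\ref{clm:entropy} over $G\sim\mu$ gives
\[
\frac1n\sum_j\E[1-\mu(\D_{i,j})]\le\frac1{100}+\frac2{\ell_i}\le\frac1{80}.
\]
By Markov's inequality, each epoch fails to be good for a uniformly random $j$ with probability at most $1/40$. Fix an index $j$ for which the expected number of epochs that are not good is at most $m/40$. Let $\mathcal G$ be the event that at least $m/2=2q$ epochs are good. By Markov's inequality again, $\Pr[\mathcal G]\ge19/20$.

Independently of $X$, partition $[n]$ into classes $S_1,\dots,S_q$ by placing each node in an independent uniform class. Each $S_a$ has distribution $\mu$. Let $e_i$ indicate that epoch $i$ is good. If $i$ is the $(2a-1)$-st or the $2a$-th good epoch for some $a\le q$, draw $G_i$ from the distribution $\nu(S_a,\D_{i,j})$ on $\D_{i,j}$ given by Theorem~\ref{thm:talagrand}. In all other epochs, put $G_i=\emptyset$. For every fixed partition, this is a blind cover.

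Fix a value of $X$ in $\mathcal G$ and an index $a$. These determine the two epochs $i,i'$ assigned to $S_a$, and their families of blind sets. Given the partition, let $\pi_v=\Pr[v\notin G_i]$ and $\pi'_v=\Pr[v\notin G_{i'}]$. The two draws are independent. So the expected number of nodes of $S_a$ that both of them miss is
\[
\sum_{v\in S_a}\pi_v\pi'_v\le\frac12\sum_{v\in S_a}\bigl(\pi_v^2+(\pi_v')^2\bigr)\le\frac{\rho(S_a,\D_{i,j})+\rho(S_a,\D_{i',j})}2,
\]
where $\rho$ is the squared convex distance of Theorem~\ref{thm:talagrand}. Both epochs are good, so by that theorem the right-hand side has expectation less than $3$ over the partition.

Summing over $a$ and averaging over $X$ gives $\E[\,|B|\mathbf 1_{\mathcal G}]\le3q$. Fix a partition for which this inequality holds. Then
\[
\Pr[\,|B|>60q\,]\le\Pr[\neg\mathcal G]+\frac1{20}\le\frac1{10},
\]
and $60q=12000K$.
\end{proof}

\section{A Lower Bound for Online Simulation}
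\label{sec:lower}

In this section we construct $\ALG^*$ and prove the following form of Theorem~\ref{thm:intro-main}.

\begin{theorem}
\label{thm:main}
Let $k\ge1$ be an integer. If an online simulation of $\ALG^*$ has cost at most $kT$ and error at most $1/10$ against $f$ adaptive crashes, then $\min\{f,T\}\le(2k)^{O(k)}$. This holds even if nodes crash only between steps.
\end{theorem}

\subsection{The Hard Algorithm}

Let $Z=2^w-1$. In a \emph{$t$-round query protocol}, each node holds a private \emph{label}, and all nodes know a query $z\in[Z]$. The nodes communicate deterministically for $t$ rounds without faults, and then node $1$ outputs a bit.

\begin{lemma}
\label{lem:hard}
For every $L\le Tw$ there is a function $F_L:\{0,1\}^L\times[Z]\to\{0,1\}$ with the following property. Let $t,P\ge1$ be integers, and let $W\subseteq\{0,1\}^L$ satisfy $|W|\ge P2^{3tw}$. Assign labels $y_1(x),\dots,y_n(x)$ to each $x\in W$, so that each $y_v$ takes at most $P$ values. Then every $t$-round query protocol, run on these labels, outputs $F_L(x,z)$ for at most two thirds of the pairs $(x,z)\in W\times[Z]$.
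\end{lemma}
\begin{proof}
Choose $F_L$ uniformly at random. After renaming, all labels lie in $[P]$. We count the choices of $t$, $P$, $W$, the labels, and the protocol for which $|W|=N$.

There are at most $N^2\le4^N$ pairs $(t,P)$, at most $2^{LN}$ sets $W$, and at most $P^{nN}\le2^{nLN}$ assignments of labels. In each round, a node chooses at most $w$ bits as a function of its label, the query, and at most $tw$ received bits. A protocol, including its output rule, is therefore described by
\[
(ntw+1)\,PZ\,2^{tw}\le PZ\,2^{2tw}\le P2^{3tw}\le N
\]
bits. Altogether there are at most $2^{((n+1)L+3)N}$ choices. Since $L\le Tw\le w2^{w/4}$, we have $(n+1)L+3\le Z/36$.

For each choice, the protocol's $NZ$ answers are fixed. By Hoeffding's inequality, more than two thirds of them agree with $F_L$ with probability at most $e^{-NZ/18}$. The total failure probability is at most $\sum_{N\ge1}e^{-NZ/36}<1$.
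\end{proof}

Fix such functions. In the algorithm $\ALG^*$, the input $I_j(r)$ consists of \emph{data} $x_{j,r}\in\{0,1\}^w$ and a query $z_{j,r}\in\{0,1,\dots,Z\}$. If $z_{j,r}=0$, node $j$ outputs $0$. Otherwise it outputs
\[
O_j(r)=F_{(r-1)w}(x_{j,1}\cdots x_{j,r-1},\ z_{j,r}).
\]
The algorithm sends no messages.

\subsection{Analysis}

The main step is to show that the nodes in a blind cover cannot answer queries quickly.

\begin{lemma}
\label{lem:stall}
Let $K\le n$, let $Y$ be a tapered or separable $K$-recording, and fix a blind cover for $j$ with remainder $B$. Let a set $C\subseteq[n]$ and an event $E$ be jointly distributed with $(X,B)$, so that $B\subseteq C$ whenever $E$ holds. Let $\hat x\in\{0,1\}^L$, with $L\le Tw$, be a fixed injective function of $(X_{1,j},\dots,X_{m,j})$.

Give node $v$ the label $\bot$ if $v\in C$, and the label $Y_v$ otherwise. Let $z\in[Z]$ be uniform and independent of all these variables. Then every query protocol with $t=\lfloor\ell_m/(48w)\rfloor$ rounds satisfies
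\[
\Pr[E\text{ holds and the protocol outputs }F_L(\hat x,z)]\le\tfrac23\Pr[E]+2^{-w}.
\]
\end{lemma}
\begin{proof}
Define the \emph{tag} $\Lambda_i=(e_i,G_i,Y_{i,G_i})$, and let $\Hist_i=(X_1,\Lambda_1,\dots,X_i,\Lambda_i)$. By Definition~\ref{def:cover}, $X_i$ is uniform given $\Hist_{i-1}$. Put $N_i=2^{\ell_i/4}$ and $N=N_1\cdots N_m$.

\emph{The tree.} We sample a tree of depth $m$ in which each vertex at depth $i$ carries a value of $\Hist_i$. A vertex at depth $i-1$ first draws a single tag $\Lambda_i$ from its distribution given $\Hist_{i-1}$. It then draws $N_i$ independent samples of $X_i$ given $(\Hist_{i-1},\Lambda_i)$, one for each child.

In the tapered case, different vertices use independent randomness. In the separable case, the distribution of $(X_i,\Lambda_i)$ given $\Hist_{i-1}$ depends only on $e_1,\dots,e_{i-1}$. We then let all vertices at depth $i-1$ share one tag and one list of $N_i$ samples. This is possible because, by induction, they have the same earlier tags.

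In both cases, the leaf in any fixed position carries a correctly distributed $\Hist_m$. At each leaf we also draw $(C,\mathbf 1_E)$ from its distribution given $(X,B)$. Let $A$ be the set of leaves at which $E$ holds.

\emph{Each node has few labels on $A$.} Fix a node $v$ and a leaf in $A$ at which $v\notin C$. Then $v\notin B$, so $v\in G_i$ for some $i$. We count the possible values of $Y_v$ for each $i$.

In the tapered case, the ancestor at depth $i-1$ determines $Y_{1,v},\dots,Y_{i-1,v}$, and its tag contains $Y_{i,v}$. The remaining coordinates of $Y_v$ take at most $2^{\ell_i/8}$ values, because $K\sum_{i'>i}\ell_{i'}\le\ell_i/8$. So the number of possible labels is at most
\[
N_1\cdots N_{i-1}\,2^{\ell_i/8}\le N2^{-\ell_i/8}.
\]
In the separable case, $Y_{i,v}$ is the same at all leaves, and every other $Y_{i',v}$ depends only on which child is taken at depth $i'$. This leaves at most $N/N_i\le N2^{-\ell_i/8}$ labels.

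Summing over $i$ and adding the label $\bot$, each node has at most
\[
P=\bigl\lfloor(m+1)N2^{-\ell_m/8}\bigr\rfloor
\]
labels on $A$.

\emph{Most leaves have different histories.} Condition on $\Hist_{i-1}$. Suppose that $X_{i,j}=x$ and $\Lambda_i=(e,G,y)$ occur together with positive probability. Then $G$ is blind at such an outcome, and~\eqref{eq:blind} gives
\[
\Pr[X_{i,j}=x,\ \Lambda_i=(e,G,y)]\le\Pr[X_{i,j}=x,\ Y_{i,G}=y]\le2^{-\ell_i/2}\Pr[Y_{i,G}=y].
\]
We sum this bound over $y$ and over the $2^{n+1}$ pairs $(e,G)$. It follows that two given siblings at depth $i$ have the same $X_{i,j}$ with probability
\[
\sum_\lambda\Pr[\Lambda_i=\lambda]\sum_x\Pr[X_{i,j}=x\mid\Lambda_i=\lambda]^2
\le\sum_\lambda\max_x\Pr[X_{i,j}=x,\Lambda_i=\lambda]\le2^{n+1-\ell_i/2}.
\]
Call a leaf \emph{clean} if, at every depth $i$, the vertex on its path differs in $X_{i,j}$ from all of its siblings. A given leaf is unclean with probability at most
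\[
\sum_iN_i2^{n+1-\ell_i/2}\le m2^{n+1-12w}.
\]
Two clean leaves differ in $X_{i,j}$ at the depth where their paths split, so they have different values of~$\hat x$.

\emph{Applying the hardness of $F_L$.} For a leaf $a$, let $p_a$ be the fraction of queries that the protocol answers correctly on the labels of $a$. Let $A'$ be the set of clean leaves in $A$. If $|A'|\ge P2^{3tw}$, then Lemma~\ref{lem:hard}, applied to the strings $\hat x$ of $A'$, gives $\sum_{a\in A'}p_a\le\frac23|A'|$. Otherwise this sum is less than $P2^{3tw}$. Hence every tree satisfies
\[
\sum_{a\in A}p_a\le\tfrac23|A|+P2^{3tw}+|A\setminus A'|.
\]
Since $3tw\le\ell_m/16$ and $\ell_m\ge48w$, we have $P2^{3tw}\le(m+1)N2^{-3w}$. Now take expectations and divide by $N$. The left-hand side becomes the probability in the lemma. The right-hand side becomes at most
\[
\tfrac23\Pr[E]+(m+1)2^{-3w}+m2^{n+1-12w}\le\tfrac23\Pr[E]+2^{-w},
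\]
where we used $m\le800n$.
\end{proof}

\paragraph{Attacking one step.}
Consider a random execution of a simulation of $\ALG^*$, a step $r$, and an integer $K\le n$. Choose $m=800K$ disjoint sets of steps before $r$ as the epochs, with sizes $d_1\ge\dots\ge d_m\ge48(c_0+1)$. Let $X_{i,j}$ be the data of node $j$ in epoch $i$, so that $\ell_i=d_iw$. Let $\omega$ collect all other choices that affect steps $1,\dots,r-1$: the remaining data, the queries, and the coins of the simulation and of the adversary.

\begin{definition}
\label{def:exposed}
Let $R$ be an event determined by $(\omega,X)$. Step $r$ is \emph{$K$-exposed on $R$} if:
\begin{enumerate}
\item $X$ is uniform and independent of $\omega$.
\item For every $\omega$ there is a tapered or separable $K$-recording $Y$ such that, on $R$, the state of each live node $v$ at the end of step $r-1$ is a function of $\omega$ and $Y_v$.
\item In step $r$, all simulated nodes get the same query, which is uniform in $[Z]$. The query, the data, and the coins of step $r$ are independent of one another and of the past.
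\end{enumerate}
\end{definition}

For each $\omega$, fix an index $j$ and a blind cover as in Lemma~\ref{lem:cover}. We call its remainder $B_r$ the \emph{target} of step $r$. An adaptive adversary knows $\omega$ and $X$ before step $r$, so it can sample $B_r$.

\begin{lemma}
\label{lem:attack}
Let step $r$ be $K$-exposed on $R$. Suppose that the adversary crashes a set $C_r$ just before step $r$, and crashes no node during the step. Then, with probability at least
\[
\tfrac13\Pr[R\text{ and }B_r\subseteq C_r]-2^{-w},
\]
step $r$ is incorrect or takes more than $\lfloor d_m/48\rfloor-c_0$ rounds.
\end{lemma}
\begin{proof}
Fix $\omega$ and the data and coins of step $r$, and put $t=\lfloor d_m/48\rfloor$. We define a $t$-round query protocol. A node with label $\bot$ stays silent. Any other node reconstructs its state from its label, computes its share from $z$ and the fixed data, and runs the simulation for $t-c_0$ rounds. In the last $c_0$ rounds it sends node $1$ the symbol that it announced for $j$, if there is one. Node $1$, whatever its label, applies $\Dec$ and outputs the result. Wherever this description is undefined, the nodes behave arbitrarily.

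Let $C$ be the set of all nodes that crashed before step $r$, including $C_r$. Let $E$ be the event that $R$ holds and $B_r\subseteq C_r$. If $E$ holds and step $r$ ends correctly within $t-c_0$ rounds, then the query protocol outputs $F_{(r-1)w}(\hat x,z)$, where $\hat x=x_{j,1}\cdots x_{j,r-1}$. By Lemma~\ref{lem:stall}, this happens with probability at most $\frac23\Pr[E]+2^{-w}$. Subtract this from $\Pr[E]$, and average over the fixed choices.
\end{proof}

\paragraph{Finding exposed steps.}
Given an integer $k\ge1$, put
\begin{equation}
\label{eq:params}
\beta=120k,\qquad K=c_0+2\beta,\qquad m=800K,\qquad\Gamma=4(16K)^{m-1}=(2k)^{O(k)}.
\end{equation}
Suppose that $K\le n$, and let $d$ be an integer with $48(c_0+1)\le d\le T/\Gamma$. Put $d_i=(16K)^{m-i}d$, so that $\sum_id_i\le2d_1\le T/2$. The epochs of a step $r>T/2$ are consecutive intervals of $d_1,\dots,d_m$ steps, in this order, with the last one ending at step $r-1$. We call $r$ \emph{slow} if, for some $i$, its $i$-th epoch takes more than $\beta d_i$ rounds.

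By \emph{random inputs} we mean independent uniform data, together with an independent uniform query from $[Z]$ in each step that is common to all nodes.

\begin{lemma}
\label{lem:windows}
With these parameters, the following hold.
\begin{enumerate}
\item Under random inputs and any adaptive adversary, every step $r>T/2$ is $K$-exposed on the event that it is not slow.
\item Let $1\le g\le d$, and let $U$ be the set of multiples of $g$ in $(T/2,T]$. In an execution of $\tau$ rounds, at most $4\tau/(\beta g)$ steps of $U$ are slow.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Conditions 1 and 3 of Definition~\ref{def:exposed} are immediate. Fix $\omega$. Put $Y_{i,v}=*$ if epoch $i$ is not completed in at most $\beta d_i$ rounds, or if $v$ crashes before it ends. Otherwise, let $Y_{i,v}$ list the shares and messages that $v$ receives in the epoch, and the rounds of the epoch at which steps end. It takes at most
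\[
1+2^{c_0\ell_i}\cdot2^{\beta\ell_i}\cdot2^{\beta d_i}\le2^{K\ell_i}
\]
values. Neither the nodes nor the adversary see future data, so $Y_{i,v}$ is a function of $X_{\le i}$. Thus $Y$ is a tapered $K$-recording. If $r$ is not slow and $v$ is live, then $\omega$ and $Y_v$ determine everything that $v$ has seen.

(2) Let $r$ be slow because of epoch $i$, and put $s=d_i+\dots+d_m$. Then $g\le s\le2d_i$, so the steps $r-s,\dots,r-1$ take more than $\beta s/2$ rounds. Repeatedly select the largest remaining slow $r\in U$, and discard the members of $U$ in $(r-s,r]$. There are at most $\lceil s/g\rceil\le2s/g$ of them. The selected intervals $[r-s,r-1]$ are disjoint, so their lengths sum to at most $2\tau/\beta$. Hence at most $4\tau/(\beta g)$ steps are discarded, and these include all slow steps of $U$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

Use the parameters~\eqref{eq:params}, and suppose for contradiction that $\min\{f,T\}\ge\Gamma^2$. In particular, $K\le n$. Put
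\[
d=\lfloor T/\Gamma\rfloor,\qquad g=\lfloor d/(2400k)\rfloor,
\]
and let $U$ be the set of multiples of $g$ in $(T/2,T]$. Since $d\ge\Gamma$, we have $g\ge1$ and $\lfloor d/48\rfloor-c_0\ge d/96$. We also have
\[
\frac T{3g}\le|U|\le\frac Tg\le9600k\Gamma .
\]

Run the simulation on random inputs. We define the adversary by induction on $r\in U$. Its behavior in earlier steps determines the recording of Lemma~\ref{lem:windows}(1) for step $r$. Just before step $r$, it samples the target $B_r$ with fresh coins, and crashes all of $B_r$ if $|B_r|\le12000K$. It crashes no other nodes. In total it crashes at most $12000K\cdot9600k\Gamma\le\Gamma^2\le f$ nodes. Earlier attacks may fall inside the epochs of step $r$, which Lemma~\ref{lem:windows}(1) allows.

Let $E_r$ be the event that $r$ is not slow and $|B_r|\le12000K$. By Lemma~\ref{lem:windows}(2), the expected number of slow steps in $U$ is at most
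\[
\frac{4kT}{\beta g}=\frac{T}{30g}\le\frac{|U|}{10}.
\]
Together with Lemma~\ref{lem:cover}, this gives $\sum_{r\in U}\Pr[E_r]\ge\frac45|U|$.

Each step is incorrect with probability at most $1/10$. By Lemma~\ref{lem:attack}, the expected number of steps in $U$ that take more than $d/96$ rounds is therefore at least
\[
\Bigl(\frac13\cdot\frac45-\frac1{10}-2^{-w}\Bigr)|U|\ge\frac{|U|}7\ge\frac T{21g}.
\]
So the cost is at least $Td/(2016g)>kT$, a contradiction. We conclude that $h=\min\{f,T\}<\Gamma^2=(2k)^{O(k)}$.

This inequality gives $k=\Omega(\log h/\log\log h)$. Every simulation costs at least $T$, so rounding its overhead up to an integer $k$ loses at most a factor of two. Theorem~\ref{thm:intro-main} follows. \qed

\section{Scheduled and Append-Only Simulations}
\label{sec:scheduled}

In this section we prove the lower bounds of Theorems~\ref{thm:intro-scheduled} and~\ref{thm:intro-append}. The adversary now attacks only once. We say that a step is \emph{$K$-exposed} if it is $K$-exposed on the sure event, in a random execution with no earlier crashes.

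\begin{corollary}
\label{cor:scheduled}
Consider a scheduled simulation of $\ALG^*$ with error at most $1/10$ against $f\ge12000K$ adaptive crashes. If step $r$ is $K$-exposed, then $\tau_r>\lfloor d_m/48\rfloor-c_0$.
\end{corollary}
\begin{proof}
Crash $B_r$ whenever $|B_r|\le12000K$. If the conclusion fails, Lemmas~\ref{lem:cover} and~\ref{lem:attack} show that the error is at least $3/10-2^{-w}>1/10$.
\end{proof}

\subsection{Adaptive and Oblivious Crashes}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:intro-scheduled}]
Let $k=\lceil\sum_r\tau_r/T\rceil$. Use the parameters~\eqref{eq:params}, and put $d=48(\beta+c_0)$. If $T<\Gamma d$, then $k=\Omega(\log T/\log\log T)$. If $K>n$, then $k=\Omega(n)$. In either case both bounds hold, so assume that $T\ge\Gamma d$ and $K\le n$.

Whether a step is slow is determined by the schedule. By Lemma~\ref{lem:windows}(2) with $g=1$, at most $T/30$ steps in $(T/2,T]$ are slow. At most $T/120$ steps have $\tau_r>\beta$. Hence some step $r>T/2$ is not slow and has $\tau_r\le\beta=\lfloor d/48\rfloor-c_0$. Under random inputs, this step is $K$-exposed.

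For adaptive crashes, Corollary~\ref{cor:scheduled} now gives $f<12000K$, so $k=\Omega(f)$.

For oblivious crashes, put $s=12000K$, and suppose that $(\alpha/2)^s\ge n^{-1/2}$. Then $s=O(\log n)$. Let $C_r$ be a uniformly random set of $\lfloor\alpha n\rfloor$ nodes, independent of everything else, and crash it just before step $r$. It contains any given set of at most $s$ nodes with probability at least
\[
\Bigl(\frac{\lfloor\alpha n\rfloor-s}{n}\Bigr)^s\ge(\alpha/2)^s\ge n^{-1/2}.
\]
By Lemmas~\ref{lem:cover} and~\ref{lem:attack}, step $r$ is incorrect with probability at least $\frac3{10}n^{-1/2}-2^{-w}>1/n$. By averaging, the same holds for some fixed input sequence and crash set, which is a contradiction. Hence $(\alpha/2)^s<n^{-1/2}$, and so $k=\Omega(\log n)$.
\end{proof}

\subsection{The Quadratic Term}

The following statement implies Theorem~\ref{thm:intro-append}.

\begin{theorem}
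Consider a scheduled append-only simulation of $\ALG^*$ with error at most $1/10$ against $f$ adaptive crashes.
\begin{enumerate}
\item If it has rate $\kappa$ and $f\ge12000\kappa$, then its cost is $\Omega(T^2/\kappa)$.
\item Whatever its rate, its cost is $\Omega(T\cdot\min\{f,\sqrt T\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
To attack step $r$, use uniform data, the query $0$ in all earlier steps, and a common uniform query from $[Z]$ in step $r$. Before step $r$, the algorithm $\ALG^*$ sends nothing and outputs only zeros. Once the coins are fixed, each entry $\lambda_{v,s}$ with $s<r$ is thus a function of the data of step $s$ alone.

Suppose that we choose $m=800K$ epochs of $d\ge48(c_0+1)$ steps each, using only steps whose entries take at most $2^{Kw}$ values. Let $Y_{i,v}$ list the entries of $v$ in epoch $i$. This is a separable $K$-recording, and all other entries are determined by $\omega$. So step $r$ is $K$-exposed, provided that $K\le n$.

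(1) Take $K=\kappa$ and $d=\lfloor T/(2m)\rfloor$, and form the epochs from the first $md$ steps. If $d<96(c_0+1)$, then $T=O(\kappa)$, and the trivial lower bound $T$ suffices. Otherwise, Corollary~\ref{cor:scheduled} gives $\tau_r>d/96=\Omega(T/\kappa)$ for every $r>T/2$. Sum over these steps.

(2) Let $k=\lceil\sum_r\tau_r/T\rceil$ and $K=c_0+4k$. Call a step $s$ \emph{short} if $\tau_s\le4k$. At most $T/4$ steps are not short. So at least $T/8$ of the steps $s\le T/2$ are short, and so is some step $r>T/2$.

For a short step $s<r$, the entry $\lambda_{v,s}$ takes at most $2^{Kw}$ values. Indeed, the entry does not depend on earlier data, so we may fix that data arbitrarily. The entry is then determined by the share and the messages that $v$ receives in step $s$, and these have at most $(c_0+4k)w$ bits.

Form the epochs from short steps in the first half, with $d=\lfloor T/(8m)\rfloor$. If $f\ge12000K$ and $d\ge48K$, then Corollary~\ref{cor:scheduled} gives $\tau_r>K-c_0=4k$, although $r$ is short. Hence $f=O(k)$ or $T=O(k^2)$.
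\end{proof}

\appendix

\section{The Convex Distance Inequality}
\label{app:tal}

\begin{theorem}[{Talagrand~\cite[Theorem 4.1.1]{Tal95}}]
\label{thm:talagrand}
Let $\mu$ be a product distribution on the subsets of $[n]$, and let $\D$ be a family of subsets with $\mu(\D)>0$. For $S\subseteq[n]$, define
\[
\rho(S,\D)=\min_\nu\sum_{v\in[n]}\Bigl(\Pr_{G\sim\nu}[v\in S\triangle G]\Bigr)^2,
\]
where $\nu$ ranges over the distributions on $\D$. Let $\nu(S,\D)$ be a fixed minimizer. Then
\[
\E_{S\sim\mu}\bigl[e^{\rho(S,\D)/4}\bigr]\le1/\mu(\D).
\]
In particular, if $\mu(\D)\ge1/2$, then Jensen's inequality gives $\E_{S\sim\mu}[\rho(S,\D)]\le4\ln2<3$.
\end{theorem}

\section{Upper Bounds by Replication}
\label{app:upper}

Here we prove the upper bounds of Theorem~\ref{thm:intro-scheduled}. With $k$ copies of each node, sending every message between all pairs of copies would cost $k^2$ rounds per step. A sparse linear code reduces this to $O(k)$. The two codes we use are standard. Cyclic codes play a similar role in gradient coding~\cite{RTTD20}, and sparse random codes in distributed storage~\cite{DPR06}.

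\begin{theorem}
\label{thm:upper}
Every $T$-step online algorithm has a deterministic scheduled simulation of cost $O(fT)$ that tolerates any $f$ crashes. It also has a randomized scheduled simulation of cost $O(T\log n)$ with error at most $1/n$ against $\alpha n$ oblivious crashes.
\end{theorem}

Identify the messages of $\ALG$ with the field $\F$ of size $2^b$. A \emph{hosting} gives each node $u$ a constant number of vectors in $\F^n$. Let $J_u$ be the union of their supports.

\begin{claim}
\label{clm:hosting}
Suppose that the hosting is known to the nodes, that $|J_u|\le k$ for all $u$, and that the vectors of the nodes that never crash span $\F^n$. Then each step can be simulated correctly in $O(k)$ rounds.
\end{claim}
\begin{proof}
Each live node $u$ maintains the state of every simulated node in $J_u$. Step $r$ has three parts.
\begin{enumerate}
\item Every node sends $u$ its symbols of $\Enc(I_j(r))$ for all $j\in J_u$, and $u$ decodes these inputs.
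\item For each $j\in J_u$, node $u$ computes $M_j(r)$ and $O_j(r)$, and sends $\Enc(O_j(r))[v]$ to each node $v$.
\item For each of its vectors $a$, each node $v$, and each $j\in J_v$, node $u$ sends $\sum_ia_iM_i(r)[j]$ to $v$.
\end{enumerate}
Each part puts $O(k)$ messages on each link. By the spanning assumption, every $j$ lies in $J_u$ for some $u$ that never crashes. So each live node receives all its output symbols, and it announces them at the end of the step. By the same assumption, a live node $v$ can solve for $(M_i(r)[j])_{i\in[n]}$ for every $j\in J_v$, which maintains the states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the deterministic simulation, let $\gamma\in\F$ have multiplicative order at least $n$, and put $Q(y)=\prod_{e=1}^f(y-\gamma^e)$. Split the $n$ coordinates into $\lceil n/(n-f)\rceil=O(1)$ batches of size at most $n-f$. View the coordinates of a batch as the coefficients of a polynomial $p$ of degree less than $n-f$. For each batch, give node $u$ the linear form that returns the coefficient of $y^{u-1}$ in $pQ$. This form involves at most $f+1$ coordinates, so $|J_u|=O(f)$.

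Suppose that the forms of all nodes that never crash vanish at $p$. Then $pQ$ has degree less than $n$, has at most $f$ nonzero coefficients, and vanishes at $\gamma,\dots,\gamma^f$. The resulting Vandermonde system forces $pQ=0$, and hence $p=0$. So these forms span $\F^n$, and Claim~\ref{clm:hosting} applies.

For the randomized simulation, each node draws $\lceil8/(1-\alpha)\rceil$ vectors in $\{0,1\}^n$, with independent entries that equal $1$ with probability $\pi=(\ln n)/n$. By the Chernoff bound, all supports have size at most $6\ln n$, except with probability $O(n^{-3})$. A vector with a larger support is replaced by zero. The nodes broadcast their supports in $O(\log n)$ rounds at the start of step $1$, and incomplete broadcasts are ignored.

Since the adversary is oblivious, the nodes that never crash draw at least $8n$ independent vectors. One such vector is orthogonal to a fixed vector of weight $s\ge1$ in $\F_2^n$ with probability
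\[
\frac{1+(1-2\pi)^s}{2}\le\frac{1+e^{-2\pi s}}2.
\]
This is at most $e^{-\pi s/2}$ if $\pi s\le1/2$, and at most $0.7$ otherwise. By a union bound, the vectors fail to span $\F_2^n$ with probability at most
\[
\sum_{s\ge1}n^sn^{-4s}+2^n(0.7)^{8n}=O(n^{-3}).
\]
Vectors that span $\F_2^n$ also span $\F^n$. Claim~\ref{clm:hosting} therefore applies with $k=O(\log n)$, except with probability less than $1/n$.
\end{proof}

\end{document}
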